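\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\bf Robust Estimation of Average Treatment Effects from Panel Data with Proportionally Many Control Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy effects are often estimated from panels in which the number of units $N$ is comparable with the number of pre-treatment periods $T_1$. Roychowdhury, Ganguly and Ghosh proved asymptotic normality of a robust estimator of the average treatment effect (ATE), based on the density power divergence, for fixed $N$. We prove it when $N/T_1\to\kappa$, for every $\kappa$ below an explicit threshold above which the estimator does not exist. If the scale parameter is restricted by any positive lower bound, the result holds for all $\kappa<1$. It applies to every global minimizer of the non-convex objective function, with no convexity or replica symmetry condition. The controls may be non-Gaussian and driven by non-stationary factors, and the symmetric pre-treatment errors need have no moments. The known variance formula extends to $N=o(T_1)$, but needs a correction when $\kappa>0$. Finally, we construct an asymptotically valid test for the ATE over the whole range by adding a few artificial control units.
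\end{abstract}

\noindent\textbf{Keywords:} Density power divergence; Panel data; Non-convex M-estimation; Proportional asymptotics.

\section{Introduction}

When a policy affects one country or region, its average treatment effect (ATE) is usually measured against a counterfactual predicted from untreated units. The synthetic control method \cite{AG} uses a convex combination of these units. The method of Hsiao, Ching and Wan (HCW) \cite{HCW} uses an unrestricted linear regression, and Li and Bell \cite{LB} derived its limiting distribution. Both rest on least squares, so that a few outliers in the pre-treatment period can ruin the prediction.

Roychowdhury, Ganguly and Ghosh \cite{RGG} therefore fitted the HCW regression by the minimum density power divergence estimator (MDPDE) of Basu et al.\ \cite{Basu}, and called the resulting estimator of the ATE the Mean-MDPDE. Their main result \cite[Theorem 3.4]{RGG} is its asymptotic normality. That theorem concerns some consistent root of the estimating equations, assumes a correctly specified error density, and keeps the number of units $N$ fixed as the number of pre-treatment periods $T_1$ grows. Applications are often far from this regime; the one in \cite{RGG} has $N=15$ and $T_1=24$.

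For many controls, Carvalho et al.\ \cite{CMM} obtained normality of an ATE estimator under sparsity. Chernozhukov et al.\ \cite{CWZ} need only that the estimated weights converge in $\ell_2$, and Ferman \cite{Fer} studied the loss of precision of unrestricted least squares. These arguments do not cover an unrestricted robust fit with $N\asymp T_1$, whose coefficients are not $\ell_2$-consistent.

Robust regression in this proportional regime is well understood for \emph{convex} losses \cite{EK,DM}, including the asymptotic normality of single coefficients \cite{LBE,BSZ}. The MDPDE, however, has a bounded non-convex loss and an estimated scale. For non-convex losses, Mei et al.\ \cite{MBM} require $T_1\ge CN\log N$. Vilucchio et al.\ \cite{Vil} found the limiting estimation error for Gaussian designs under a replica symmetry (replicon) condition, and Montanari and Saeed \cite{MS} treated Tukey's loss when $T_1/N$ is large enough; see also \cite{LAP}. Beyond replica symmetry, the limiting free energy of the related Gaussian perceptron has recently been found \cite{OA}. These results describe the objective function on the scale $T_1$. The ATE instead depends on the intercept and on the directions of the common factors, whose fluctuations change the objective function by only $O(1)$.

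In this paper we prove asymptotic normality of the Mean-MDPDE when $N/T_1\to\kappa$, for every $\kappa$ below its existence threshold, and for every $\kappa<1$ if the scale is bounded below. We are not aware of an earlier theorem giving normality of individual coefficients of a redescending M-estimator with a non-Gaussian design over this range. The proof never linearizes the estimating equations. It shows that finitely many columns of the design can be replaced by Gaussian ones without changing the limiting law of their coefficients. That law is then spherically symmetric, which forces it to be normal given its scale.

Several tools are borrowed. The use of rotation invariance and of random signs follows \cite{EK,LBE}, and the replacement of rows in random order follows Chatterjee \cite{Cha}. Ties between minimizers are excluded by a perturbation in the spirit of \cite{AW,KP}. One monotonicity lemma relies on Panchenko's theory of the Ghirlanda--Guerra identities \cite{Pan}.

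Section \ref{S2} describes the model and the estimator, and Section \ref{S3} gives the asymptotic results. Section \ref{S4} applies them to testing, and Section \ref{S5} concludes. Quoted results are stated in Appendix \ref{AppA}, and the longer proofs are in Appendices \ref{AppB} and \ref{AppC}.

\section{Robust Estimation of ATE with Many Control Units}\label{S2}

\subsection{Model Set-up}

Unit 1 is untreated for $n:=T_1$ periods and treated for the next $T_2$ periods. The outcomes of the $N-1$ controls form the vector $\widetilde y_t$, and $x_t=(1,\widetilde y_t^\top)^\top$. As in \cite{RGG}, we work with the HCW regression
\[
y_{1t}=x_t^\top\beta+\eta_t+\Delta_{1t}1\{t>n\},\qquad t=1,\dots,n+T_2,
\]
and the ATE is $\Delta_1=E\Delta_{1t}$. All limits are taken as $n,T_2\to\infty$. A bar denotes a post-treatment average, and ``whp'' means with probability tending to one. The positive constants $C$ (large) and $\nu$ (small) may change from line to line.

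\begin{enumerate}
\item[(A1)] $\widetilde y_t=a_0+Bf_t+\Gamma z_t$, where $f_t\in\R^K$ with $K$ fixed, $z_t\in\R^p$ with $p=N-K-1\ge0$, and $[B,\Gamma]$ is a nonrandom invertible matrix. The variables $z_{tj}$ are IID and independent of all factors $f_t$, errors and treatment effects. Their law is fixed and symmetric, with variance one, a bounded density and a finite eighth moment.

\item[(A2)] With $v_t=(1,f_t^\top)^\top$, the matrix $S_n=\sum_{t\le n}v_tv_t^\top$ is invertible whp, and the vectors $w_t=S_n^{-1/2}v_t$ satisfy $\sqrt n\sum_{t\le n}\|w_t\|^3=O_p(1)$.

\item[(A3)] $\eta_1,\dots,\eta_n$ are IID and independent of the factors. Their density $g$ is even and continuous. On $(0,\infty)$ it has a continuous, strictly negative derivative of bounded variation.

\item[(A4)] Let $e_t=\Delta_{1t}-\Delta_1+\eta_t$ for $t>n$. Given the factors and $\eta_1,\dots,\eta_n$, the law of $\sqrt{T_2}\,\bar e$ converges weakly, in probability, to $\mathcal N(0,\Sigma_2)$, where $0<\Sigma_2<\infty$.
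\end{enumerate}

Assumption (A2) is a leverage condition. It holds for nondegenerate stationary ergodic factors with three moments, and also for polynomial trends and finite-variance random walks. Assumption (A3) admits the normal, Laplace, Student and Cauchy laws and their finite mixtures, so any fixed proportion of symmetric outliers of this kind is allowed. Assumption (A4) is our precise form of the central limit and asymptotic independence conditions (A3) and (A6) of \cite{RGG}.

\begin{remark}\label{R1}
Taking $p=0$ and $f_t=\widetilde y_t$ gives a fixed number of arbitrary controls, and (A2) then follows from condition (A5) of \cite{RGG}. For growing $N$, consider the usual model $\widetilde y_t=a_0+Bf_t^0+u_t$, with $B$ of rank $K$ and independent $\mathcal N(0,V)$ noise, for any nonsingular $V$. It satisfies (A1) with $f_t=f_t^0+(B^\top V^{-1}B)^{-1}B^\top V^{-1}u_t$.
\end{remark}

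\subsection{The Mean-MDPDE and Its Range of Existence}

Fix a tuning parameter $\alpha>0$ and a working density $f$, which need not be related to $g$.
\begin{enumerate}
\item[(A5)] The function $\varphi=(f/f(0))^\alpha$ is even, has three bounded continuous derivatives, and satisfies $\varphi'<0$ on $(0,\infty)$.
\end{enumerate}
This covers normal, logistic and Student working densities. Up to a positive factor, the objective function of \cite{RGG} is $\sum_{t\le n}\rho_\sigma(y_{1t}-x_t^\top\beta^*)$, where
\[
\rho_\sigma(r)=\sigma^{-\alpha}\{\kappa_\alpha-\varphi(r/\sigma)\},\qquad
\kappa_\alpha=\frac{\alpha}{1+\alpha}\int f\varphi\in(0,1).
\]
Fix $\underline\sigma\ge0$, and let $(\wh\beta,\wh\sigma)$ be any measurable choice of a global minimizer over $\beta^*\in\R^N$ and positive $\sigma\ge\underline\sigma$. The case $\underline\sigma=0$ is the original MDPDE. The Mean-MDPDE is
\[
\wh\Delta_1=\frac1{T_2}\sum_{t>n}\wh\Delta_{1t},\qquad \wh\Delta_{1t}=y_{1t}-x_t^\top\wh\beta .
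\]
Let $X_0$ be the matrix with rows $x_t^\top$, $t\le n$.

\begin{proposition}\label{P1}
If $\underline\sigma=0$, $X_0$ has rank $N$ and $N>\kappa_\alpha n$, then the objective function is unbounded below.
\end{proposition}
\begin{proof}
Fit $N$ linearly independent rows exactly. The objective function is then at most $\sigma^{-\alpha}(n\kappa_\alpha-N)$. Let $\sigma\to0$.
\end{proof}

For normal $f$ we have $\kappa_\alpha=\alpha(1+\alpha)^{-3/2}<0.385$, which is the breakdown point found in \cite{Basu}. At the ratio $15/24$, a positive $\underline\sigma$ is therefore needed for every $\alpha$. Also, $\beta$ is not identified when $N>n$. Apart from boundary cases, the following condition thus allows all possible ratios.

\begin{enumerate}
\item[(A6)] $N/n\to\kappa\in[0,1)$, and either $\kappa<\kappa_\alpha$ or $\underline\sigma>0$. If $\kappa=0$, then $E\rho_\sigma(\eta_1)$ has a unique minimizer $\sigma_*$ among the permitted scales.
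\end{enumerate}

\section{Asymptotic Properties of the Estimators}\label{S3}

\subsection{Properties of the MDPDE of the Regression Parameters}

Let $W$ and $Z$ be the matrices with rows $w_t^\top$ and $z_t^\top$, $t\le n$, and put $d=K+1$. Then $W^\top W=I_d$. Since $x_t$ is an invertible linear function of $(w_t,z_t)$, there are unique $\wh c\in\R^d$ and $\wh b\in\R^p$ such that
\[
x_t^\top(\wh\beta-\beta)=w_t^\top\wh c+z_t^\top\wh b\quad\text{identically}.
\]
The triple $(\wh c,\wh b,\wh\sigma)$ minimizes
\[
H(c,b,\sigma)=\sum_{t\le n}\rho_\sigma(\eta_t-w_t^\top c-z_t^\top b).
\]
Define
\begin{equation}\label{sn}
s_n^2=\frac np\|\wh b\|^2\quad\text{if }\kappa>0,\qquad\qquad
s_n^2=\frac{E\rho_{\sigma_*}'(\eta_1)^2}{\{E\rho_{\sigma_*}''(\eta_1)\}^2}\quad\text{if }\kappa=0.
\end{equation}
Throughout, $\zeta$ denotes a standard normal variable or vector independent of everything else. The next theorem is proved in Appendix \ref{AppB}.

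\begin{theorem}\label{T1}
Assume (A1)--(A3), (A5) and (A6). Then a global minimizer exists whp, $C^{-1}\le s_n\le C$ whp, and $\|\wh b\|^2=\kappa s_n^2+o_p(1)$. Moreover, given the factors, the Prokhorov distance between the laws of $(\wh c/s_n,\,s_n)$ and $(\zeta,\,s_n)$ tends to zero in probability.
\end{theorem}

\subsection{Asymptotics for the ATE Estimator}

Put $\lambda_n=\|\bar w\|^2=\bar v^\top S_n^{-1}\bar v$. Our main theorem places no restriction on $\lambda_n$ or on $T_2/T_1$.

\begin{theorem}\label{T2}
Under (A1)--(A6),
\[
\frac{\wh\Delta_1-\Delta_1}{\sqrt{V_n}}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),
\qquad\text{where}\quad
V_n=s_n^2\Big(\lambda_n+\frac{\kappa}{T_2}\Big)+\frac{\Sigma_2}{T_2}.
\]
\end{theorem}

\begin{proof}
We have $\wh\Delta_1-\Delta_1=\bar e-\bar z^\top\wh b-\bar w^\top\wh c$. Fix $u\in\R$. The quantity $u/\sqrt{T_2V_n}$ is bounded, and it is determined by the factors and the pre-treatment data. In the characteristic function, first integrate out $\bar e$, using (A4) and the independence in (A1). Then integrate out $\bar z$, using Lyapunov's theorem and $\|\wh b\|^2=\kappa s_n^2+o_p(1)$. This gives
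\[
Ee^{iu(\wh\Delta_1-\Delta_1)/\sqrt{V_n}}
=E\exp\Big\{-\frac{u^2(\Sigma_2+\kappa s_n^2)}{2T_2V_n}-iu\,\frac{s_n\bar w^\top}{\sqrt{V_n}}\,\frac{\wh c}{s_n}\Big\}+o(1).
\]
Now $s_n\|\bar w\|\le\sqrt{V_n}$ and $0\le\partial\log V_n/\partial\log s_n\le2$. Hence the integrand, as a function of $(\wh c/s_n,s_n)\in\R^d\times[C^{-1},C]$, is bounded and locally Lipschitz, uniformly in $\bar w$ and $T_2$. By Theorem \ref{T1} we may replace $\wh c/s_n$ by $\zeta$. The expectation then equals $e^{-u^2/2}$.
\end{proof}

For stationary ergodic factors, $n\lambda_n\to E[v_t]^\top(Ev_tv_t^\top)^{-1}E[v_t]=1$ in probability.

\begin{corollary}\label{C1}
If, in addition, $n\lambda_n\to1$ in probability and $T_2/T_1\to\omega<\infty$, then
\[
\frac{\sqrt{T_2}\,(\wh\Delta_1-\Delta_1)}{\sqrt{(\omega+\kappa)s_n^2+\Sigma_2}}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).
\]
\end{corollary}

\begin{remark}
Suppose that $\kappa=0$ and $g=\sigma^{-1}f(\cdot/\sigma)$ with $\sigma\ge\underline\sigma$. The divergence is uniquely minimized at the true density, so $\sigma_*=\sigma$. Integration by parts gives
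\[
s_n^2=\sigma^2v_\beta(\alpha),\qquad v_\beta(\alpha)=\int f'^2f^{2\alpha-1}\Big/\Big(\int f'^2f^{\alpha-1}\Big)^2 .
\]
The variance in Corollary \ref{C1} is then that of \cite[Theorem 3.4]{RGG}. For the densities considered here, that result is thus the case $p=0$, and its formula remains valid for all $N=o(T_1)$. The formula extends no further: if $\kappa>0$ and $\omega=0$, it gives $\Sigma_2$ and misses the term $\kappa s_n^2$, which is bounded away from zero.
\end{remark}

\subsection{Estimation of the Standard Error}\label{S33}

When $\kappa>0$, the scale $s_n$ is not observed. Theorem \ref{T1} suggests reading it off coefficients whose true value is known, in the spirit of the pseudovariables of \cite{WBS}. Fix $k\ge1$ and add $k$ artificial controls to the panel. Their outcomes are independent $\mathcal N(0,1)$ draws before the treatment and zero after it. In this subsection and in Section \ref{S4}, all estimators and $s_n$ refer to the fit with these controls included, while $N$, $x_t$ and $X_0$ keep their meaning.

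Let $\wh\vartheta\in\R^k$ be the fitted coefficients of the artificial controls. For an integer bandwidth $l\ge1$, let
\[
\mathcal Q(u)=\frac1{T_2}\sum_{s,t>n}\Big(1-\frac{|s-t|}{l}\Big)_+(u_s-\bar u)(u_t-\bar u)
\]
be the Bartlett long-run variance estimator. Define
\[
\wh s^{\,2}=\frac nk\|\wh\vartheta\|^2,\qquad
\wh\lambda=\Big[\Big(1-\frac Nn\Big)\bar x^\top(X_0^\top X_0)^{-1}\bar x-\frac N{nT_2}\Big]_+,\qquad
\wh\Sigma=\mathcal Q\big((\wh\Delta_{1t})_{t>n}\big).
\]
\begin{enumerate}
\item[(A7)] $l/T_2\to0$, and in probability $\mathcal Q(e)\to\Sigma_2$ and $(l/T_2)\sum_{t>n}\|w_t\|^2\to0$.
\end{enumerate}
The last quantity is $O_p(l/n)$ for stationary factors. It has the same order for polynomial trends and random walks when $T_2=O(n)$.

\begin{proposition}\label{P2}
Under (A1)--(A7), $\wh\lambda=\lambda_n+o_p(\lambda_n+T_2^{-1})$ and $\wh\Sigma=\Sigma_2+\kappa s_n^2+o_p(1)$. Furthermore, $k\wh s^{\,2}/s_n^2$ converges in law to $\chi^2_k$.
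\end{proposition}

\section{Application in Robust Testing of Hypotheses on ATE}\label{S4}

To test $H_0:\Delta_1=\Delta_{10}$ at level $\tau$, we use the statistic
\[
\mathcal T=\frac{\wh\Delta_1-\Delta_{10}}{\sqrt{\wh s^{\,2}\wh\lambda+\wh\Sigma/T_2}}
\]
and reject when $|\mathcal T|>q_k$, the upper $\tau/2$ quantile of Student's $t_k$ law. No knowledge of $g$, $K$ or the factors is needed.

\begin{theorem}\label{T3}
Assume (A1)--(A7). Under $H_0$,
\[
P(|\zeta|>q_k)\le\liminf P(|\mathcal T|>q_k)\le\limsup P(|\mathcal T|>q_k)\le\tau .
\]
The power tends to one if $|\Delta_1-\Delta_{10}|/(\lambda_n+T_2^{-1})^{1/2}\to\infty$ in probability.
\end{theorem}

The lower bound tends to $\tau$ as $k$ grows. Proposition \ref{P2} and Theorem \ref{T3} are proved in Appendix \ref{AppC}.

\section{Concluding Remarks}\label{S5}

The Mean-MDPDE remains asymptotically normal, and supports valid tests, when the number of controls is proportional to the number of pre-treatment periods. Three questions are left open. First, for $\kappa>0$ we have not shown that $s_n$ converges to a constant, although inference does not require this. Second, the factors may be serially dependent, but the proof uses the symmetry and serial independence of $\eta_t$ and $z_t$. Third, our results concern the global minimizer and say nothing about the cost of computing it.

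\appendix
\section{Brief Background on the Results Used}\label{AppA}

\textbf{(F1)} \cite{BS} Let $Z$ be $n\times p$ with entries as in (A1), and let $p/n\to\kappa<1$. Then whp its singular values lie in $[\nu\sqrt n,3\sqrt n]$, and $\tr(Z^\top Z)^{-1}\to\kappa/(1-\kappa)$ in probability.

\medskip\noindent
\textbf{(F2)} \cite[Theorem 1.1]{RV} Let $X$ have independent coordinates with densities bounded by $M$, and let $\Pi$ be an orthogonal projection of rank $m$. Then $\Pi X$ has density at most $(CM)^m$ on the range of $\Pi$. Hence $P(\|\Pi X\|\le u\sqrt m)\le(CMu)^m$.

\medskip\noindent
\textbf{(F3)} (Schoenberg, Freedman; see \cite[Chapter 1]{Kal}.) If every initial segment of an infinite random sequence is spherically symmetric, the sequence has the form $(\varsigma\zeta_j)_{j\ge1}$, with $\varsigma\ge0$ independent of the IID standard normal $\zeta_j$.

\medskip\noindent
\textbf{(F4)} \cite[Theorem 3.2]{Pan} Let $Y_n$ be a random function on a finite set of unit vectors. Let $G_1,G_2,\dots$ be centered Gaussian fields on this set, independent of each other and of $Y_n$, with $EG_q(b)G_q(b^*)=(b^\top b^*)^q$. For $x\in[0,3]^{\mathbb N}$ put
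\[
Y_n^x=Y_n+n^{1/3}\sum_{q\ge1}2^{-q}x_qG_q,
\]
and suppose that $\log\sum_be^{Y_n^x(b)}$ has variance $O(n)$ uniformly in $x$. Draw $b^1,b^2,\dots$ conditionally independently with probabilities proportional to $e^{Y_n^x}$, and let $Q_{ij}=b^{i\top}b^j$ be their overlap array. Then, for all $q\ge1$, $m\ge2$ and bounded measurable functions $\phi$ of $(Q_{ij})_{i,j\le m}$,
\begin{equation}\label{GG}
E\phi Q_{1,m+1}^q-\frac1mE\phi\;EQ_{12}^q-\frac1m\sum_{j=2}^mE\phi Q_{1j}^q
\end{equation}
tends to zero in $L^1$ when the $x_q$ are IID uniform on $[1,2]$. The theorem is stated in \cite{Pan} for the hypercube, but its proof uses only that all configurations have the same norm.

\medskip\noindent
\textbf{(F5)} \cite[Theorems 2.9 and 2.13--2.17]{Pan} Let $Q$ be an exchangeable positive semidefinite array with unit diagonal for which all the expressions \eqref{GG} vanish. Then $Q$ is a limit in law of overlap arrays of finite-level Ruelle cascades. For continuous $\chi:\R\to[\nu,1]$ define
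\begin{equation}\label{cav}
\mathcal P_Q(u)=-\sum_{m\ge1}\frac1mE\prod_{i\le m}\{1-\chi(u-X_i)\},
\end{equation}
where $X$ is centered Gaussian with covariance $Q$, given $Q$. For a cascade, $\mathcal P_Q$ is obtained from $\log\chi$ by finitely many operations $h\mapsto\theta^{-1}\log Ee^{\theta h(\cdot+s\zeta)}$, with $s\ge0$ and $\theta\in[0,1]$. Here $\theta=0$ means $h\mapsto Eh(\cdot+s\zeta)$.

\section{Proof of Theorem \ref{T1}}\label{AppB}

Call a nonrandom $n\times d$ matrix $W$ \emph{$D$-regular} if $\frac12I\le W^\top W\le2I$ and $\sum_t\|w_t\|^3\le D/\sqrt n$. Call a sequence of such matrices \emph{admissible} if $D$ is fixed and $W^\top W\to I$. We prove the theorem along every admissible sequence, for every fixed $d$. Conditioning on the factors then gives the stated version by (A2). All sums over $t$ in this appendix run over $t\le n$.

\subsection{Reduction to a Compact Parameter Set}

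\begin{lemma}\label{L1}
(a) There are constants $R$ and $0<\sigma_0<\sigma_1$, with $\sigma_0\ge\underline\sigma$, such that whp $\inf H>-\infty$ and every point with $H\le\inf H+1$ satisfies
\[
(b,\sigma)\in\Theta:=\{\|b\|\le R\}\times[\sigma_0,\sigma_1].
\]
(b) There are $0<r_0<r_1$ such that whp, for all $\|b\|\le R$, at least $(1-\kappa)n/2$ of the numbers $|\eta_t-z_t^\top b|$ lie in $[r_0,r_1]$.
\end{lemma}

\begin{proof}
We first show that for each $\delta>0$ there is $\epsilon>0$ such that whp
\begin{equation}\label{sb}
\|(\eta-Wc-Zb)_S\|\ge\epsilon\sqrt n,\qquad \|(Wc+Zb)_S\|\ge\epsilon\sqrt n\,\|b\|
\end{equation}
for all $c$, all $b$, and all sets $S$ of at least $(\kappa+\delta)n$ rows.

For the first inequality, project $\eta_S$ off the columns of $[W,Z]_S$. By (F2), the total failure probability is at most $2^n(C_\delta\epsilon)^{\delta n/2}$. For the second, let $b$ range over an $\epsilon$-net of the unit sphere. The coordinates of $Zb$ are independent, and have bounded densities by (F2). Project $(Zb)_S$ off the columns of $W_S$. The probability that some such projection has norm below $4\epsilon\sqrt n$ is at most $2^n(3/\epsilon)^p(C_\delta\epsilon)^{(\kappa+\delta)n-d}$. Both bounds tend to zero for small $\epsilon$, and $\|Z\|\le3\sqrt n$ extends the second inequality to the whole sphere.

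\emph{Part (a).} For large $\sigma$ we have $E\rho_\sigma(\eta_1)<0$. So whp we need only consider points with $H\le-\nu n$. As $H\ge-n\sigma^{-\alpha}$, these have $\sigma\le\sigma_1$. It suffices to find $\delta>0$ such that the residuals $r_t$ of the relevant points satisfy
\begin{equation}\label{fit}
\sum_t\varphi(r_t/\sigma)\ge(\kappa+3\delta)n.
\end{equation}
Indeed, choose $M$ with $\varphi(M)\le\delta$ and $P(|\eta_1|>M)<\delta$. Then whp at least $(\kappa+\delta)n$ rows have both $|r_t|\le M\sigma$ and $|\eta_t|\le M$. So \eqref{sb} gives $M\sigma\ge\epsilon$ and $\epsilon\|b\|\le M(1+\sigma_1)$.

If $\kappa<\kappa_\alpha$, every point with $H<0$ satisfies \eqref{fit}, with $3\delta=\kappa_\alpha-\kappa$.

Otherwise $\kappa>0$ and $\underline\sigma>0$. Choose $M_0$ with $P(|\eta_1|\le M_0)>(1+\kappa)/2$. For $x\in(0,\kappa)$, let $S$ consist of the first $\lfloor(\kappa-x)n\rfloor$ rows with $|\eta_t|\le M_0$. The vector $b^*=Z_S^\top(Z_SZ_S^\top)^{-1}\eta_S$ fits these rows exactly. Condition on $Z$ and the $|\eta_t|$, leaving only the signs random, and apply (F1) to $Z_S^\top$. Then $\|b^*\|^2$ has mean at most $M_0^2(\kappa-x)/x+o_p(1)$ and variance $O_p(1/n)$. Also $\|b^*\|_\infty=o_p(1)$ by Hoeffding's inequality.

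There are at least $(1-\kappa)n/2$ further rows with $|\eta_t|\le M_0$, and their $z_t$ are independent of $b^*$. By the central limit theorem, each has $|z_t^\top b^*|\le M_0$ with conditional probability at least $P(|\zeta|\le\sqrt x)-o_p(1)$. Hence whp, for all $\sigma\ge\underline\sigma$,
\[
\frac1n\sum_t\varphi\Big(\frac{\eta_t-z_t^\top b^*}{\sigma}\Big)\ge\kappa-x+\nu\sqrt x,
\]
with $\nu$ independent of $x$. For small $x$ this exceeds $\kappa$. Comparing a point having $H\le\inf H+1$ with the point $(0,b^*,\sigma)$ yields \eqref{fit}.

\emph{Part (b).} Take $\delta=(1-\kappa)/4$. By \eqref{sb}, fewer than $(\kappa+\delta)n$ of the numbers are below $r_0=\epsilon$. Since $\|Zb\|\le3R\sqrt n$, at most $\delta n$ of them exceed a large $r_1$.
\end{proof}

Let $A$ bound $\rho_\sigma$ and its first three derivatives for $\sigma\in[\sigma_0,\sigma_1]$. Define
\[
\cE(y)=\min_{(b,\sigma)\in\Theta}\sum_t\rho_\sigma(y_t-z_t^\top b),\qquad
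L_W(c)=\cE(\eta-Wc)-\cE(\eta).
\]
Let $\psi_t(y)=\rho_\sigma'(y_t-z_t^\top b)$, evaluated at a minimizer. The following properties are immediate.
\begin{enumerate}
\item[(E1)] Changing one row $(y_t,z_t)$ changes $\cE$ by at most $2A$. Also $|\cE|\le An$ and $|\cE(y+v)-\cE(y)|\le A\|v\|_1$.
\item[(E2)] $\cE(y+v)\le\cE(y)+\psi(y)^\top v+A\|v\|^2/2$. Thus $\cE(y)-A\|y\|^2/2$ is concave, and $\nabla\cE=\psi$ almost everywhere.
\item[(E3)] Permuting the coordinates of $y$, or changing their signs, does not change the law of the random function $\cE$.
\end{enumerate}
By (E1), McDiarmid's inequality applies to all the minima below. By (E3), the rows of $W$ may be permuted and multiplied by signs without changing the law of $L_W$. We write $\xi_t$ for independent uniform signs.

\subsection{Shifting the Errors Increases the Minimum}

Let $\cE^\circ$ be defined like $\cE$, with the extra constraint $\|b\|_\infty\le n^{-1/4}$. It also satisfies (E1) and (E3).

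\begin{lemma}\label{L2}
$E\cE^\circ(y)\le E\cE^\circ(y^*)+o(n)$, uniformly over nonrandom vectors with $|y_t|\le|y_t^*|$ for all $t$.
\end{lemma}

\begin{proof}
Round $\sigma$ and $\|b\|$ down to grids of mesh $\delta$. For each grid radius $r$, replace the feasible vectors of norm $r$ by a $\delta$-net of them, of size at most $e^{C_\delta n}$. By (F1), this changes $E\cE^\circ/n$ by an amount that vanishes as $n\to\infty$ and then $\delta\to0$. By concentration, the minimum over the finitely many pairs $(r,\sigma)$ commutes with expectation up to $O(\sqrt n)$. So we may fix $(r,\sigma)$. The case $r=0$ is trivial.

Let $r>0$. The minimum over the net differs from $-\varrho^{-1}\log\sum_b\exp\{-\varrho\sum_t\rho_\sigma(y_t-z_t^\top b)\}$ by at most $C_\delta n/\varrho$. So we may also fix $\varrho>0$. Rescale $b$, $y$ and $y^*$ by $r$, and put $\chi(u)=\exp[-\varrho\{\rho_\sigma(ru)-\rho_\sigma(0)\}]$. It remains to show that
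\[
\mathcal F(y):=E\log\sum_{b\in\mathcal S}\prod_t\chi(y_t-z_t^\top b)\ \ge\ \mathcal F(y^*)-o(n),
\]
where $\mathcal S$ is a finite set of unit vectors with $\|b\|_\infty\le Cn^{-1/4}$.

Add the Gaussian perturbation of (F4). By Jensen's inequality this changes $\mathcal F$ by $O(n^{2/3})$. Now pass from $y$ to $y^*$ one coordinate at a time. Let $\langle\cdot\rangle_t$ be the perturbed Gibbs average at step $t$ with row $t$ deleted. It is independent of $z_t$, and step $t$ contributes
\[
E\log\langle\chi(y_t-z_t^\top b)\rangle_t-E\log\langle\chi(y_t^*-z_t^\top b)\rangle_t .
\]
Since $\chi$ is bounded away from zero, the third derivative of either logarithm in $z_{tj}$ is at most $C\langle|b_j|^3\rangle_t$ in absolute value. These bounds sum over $j$ to $O(n^{-1/4})$. Replacing the entries of $z_t$ one by one by standard normal variables therefore costs $O(n^{-1/4})$. Expanding the logarithm, the contribution becomes $\mathcal P_Q(y_t)-\mathcal P_Q(y_t^*)$, where $Q$ is the overlap array of $\langle\cdot\rangle_t$.

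We claim that the average of this bounded quantity over the perturbation parameters $x$ is at least $-o(1)$, uniformly in $t,y,y^*$. If not, then along a subsequence it is at most $-\nu$ on a set of $x$ of probability at least $\nu$. The variance condition of (F4) holds by the Efron--Stein and Gaussian Poincar\'e inequalities. So we can choose $x=x_n$ in this set such that \eqref{GG} tends to zero for all $q$, $m$ and monomials $\phi$. Along a further subsequence $Q$ converges in law, and $|y_t|$ and $|y_t^*|$ converge in $[0,\infty]$.

The series \eqref{cav} converges geometrically. Hence $\mathcal P_Q(u)$ is jointly continuous in $u\in[0,\infty]$ and in the law of $Q$. Gaussian convolution preserves the class of even functions that are nonincreasing on $[0,\infty)$. By (F5), $\mathcal P_Q$ belongs to this class for every cascade, and hence for our limiting array. This is a contradiction. Summing over $t$ proves the lemma.
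\end{proof}

For $u\ge0$ and $h\in\R$ we have
\begin{equation}\label{peak}
P(|\eta_1|\le u)-P(|\eta_1-h|\le u)=\int_0^{|h|}\{g(u-s)-g(u+s)\}\,ds .
\end{equation}
By (A3), this is nonnegative, and it is at least $\nu(h^2\wedge1)$ when $u$ ranges over a compact subset of $(0,\infty)$.

\begin{lemma}\label{L3}
There is $\gamma>0$ such that, uniformly in $h\in\R^n$,
\[
E\cE(\eta-h)\ge E\cE(\eta)+\gamma\sum_t(h_t^2\wedge1)-o(n).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: dilating the errors.} Let $I=[1/M,M]$ and $\pi_0=P(|\eta_1|\notin I)$. For $\epsilon\in[0,1]$, put $\eta_t^\epsilon=(1+\epsilon)\eta_t$ if $|\eta_t|\in I$, and $\eta^\epsilon_t=\eta_t$ otherwise. Take $(b,\sigma)$ feasible for $\cE^\circ$, and let $u_t=\eta_t-z_t^\top b/(1+\epsilon)$. The residual $\eta_t^\epsilon-z_t^\top b$ equals $(1+\epsilon)u_t$ in the first case. In the second case it is within $\epsilon|z_t^\top b|$ of $u_t$. By Lemma \ref{L1}(b) and (F1), whp
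\[
\sum_t\rho_\sigma(\eta_t^\epsilon-z_t^\top b)-\sum_t\rho_\sigma(u_t)\ge
\epsilon n\Big\{\nu\Big(\frac{1-\kappa}2-2\pi_0\Big)-3AR\sqrt{2\pi_0}\Big\}
\]
for all $b,\sigma,\epsilon$, with $\nu$ independent of $M$. Fix $M$ large. As $b/(1+\epsilon)$ is also feasible,
\begin{equation}\label{dil}
E\cE^\circ(\eta^\epsilon)\ge E\cE^\circ(\eta)+\nu\epsilon n-o(n).
\end{equation}

\emph{Step 2: the claim for $\cE^\circ$.} We have
\[
P(|\eta_1|\le u)-P(|\eta_1^\epsilon|\le u)\le2g(0)M\epsilon\,1\{1/M\le u\le2M\}.
\]
Take $\epsilon=\nu n^{-1}\sum_t(h_t^2\wedge1)$ with $\nu$ small. By \eqref{peak}, the average distribution function of the $|\eta_t-h_t|$ lies below the distribution function of $|\eta_1^\epsilon|$. The two empirical distribution functions are within $O(n^{-1/2})$ of their means in expected supremum norm. Hence the coordinates of $\eta^\epsilon$ can be permuted so that all but $O(\sqrt n)$ of them, in expectation, are dominated in absolute value by those of $\eta-h$. Given $\eta$, apply (E1), (E3) and Lemma \ref{L2}. This gives $E\cE^\circ(\eta-h)\ge E\cE^\circ(\eta^\epsilon)-o(n)$, and \eqref{dil} proves the claim for $\cE^\circ$.

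\emph{Step 3: large coordinates.} If $\|b\|\le R$, the set $J=\{j:|b_j|>n^{-1/4}\}$ has at most $R^2\sqrt n$ elements. Rounding $b_J$ to a $1/n$-net leaves $e^{o(n)}$ pairs $(J,b_J)$. Let $\cE^\circ_{-J}$ denote $\cE^\circ$ with the columns in $J$ deleted. Then whp
\[
\cE(\eta-h)\ge\min_{(J,b_J)}\cE^\circ_{-J}(\eta-h-Z_Jb_J)-1 .
\]
By McDiarmid's inequality, this minimum commutes with expectation up to $o(n)$. Given $Z_J$, adjoining fresh independent columns in place of the deleted ones can only decrease $\cE^\circ_{-J}$. So Step 2 applies with the shift $h+Z_Jb_J$. By symmetry, $E[(h_t+(Z_Jb_J)_t)^2\wedge1]\ge(h_t^2\wedge1)/2$. Since $\cE^\circ(\eta)\ge\cE(\eta)$, the lemma follows.
\end{proof}

\subsection{Tightness}

The function $\cE$ need not be differentiable. However, integrating over a single error makes it smooth enough.

\begin{lemma}\label{L4}
Let $h_1,\dots,h_m:\R\to\R$ be bounded and $A$-Lipschitz, with $h_j(y)-Ay^2/2$ concave. Let $\Phi$ be smooth, with derivatives of orders one to three bounded by $M$ on the product of the closed ranges of the $h_j$. Then
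\[
u(v)=\int\Phi\big(h_1(y-v_1),\dots,h_m(y-v_m)\big)g(y)\,dy
\]
is $C^2$, and its second derivatives are bounded by $CM$ and are $CM$-Lipschitz. Here $C$ depends only on $m$, $A$ and $g$.
\end{lemma}

\begin{proof}
By mollification we may take the $h_j$ smooth. Since $|h_j''|\le2A-h_j''$, integration by parts gives $\int|h_j''|q\le2A\int q+A\,\mathrm{TV}(q)$ for every integrable $q\ge0$ of bounded variation. This applies to $q=g$ and $q=|g'|$. It bounds every term in the second and third derivatives of $u$, except for $\int\Phi_jh_j'''g$. That term equals $-\int\Phi_jh_j''g'-\sum_i\int\Phi_{ij}h_i'h_j''g$, so it is bounded too.
\end{proof}

Let $\Lambda=\sup\{\|c\|:L_W(c)\le\inf L_W+1\}$.

\begin{lemma}\label{L5}
For every $D$ there are positive $\theta,\epsilon_0,\nu,C$ such that, for large $n$ and all $D$-regular $W$:
\begin{enumerate}
\item[(a)] $Ee^{-\theta L_W(c)}\le2e^{-\nu\|c\|^2}$ whenever $\|c\|\le\epsilon_0\sqrt n$;
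\item[(b)] $P(\Lambda>x)\le Ce^{-\nu x^2}$ for $0\le x\le\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c\ne0$, $a=Wc$ and $\mu_t=na_t^2/\|a\|^2$. Then $\sum_t\mu_t=n$ and $\sum_t\mu_t^{3/2}\le3Dn$. Let $\ell=-g'/g$, so that $E|\ell(\eta_1)|=2g(0)$. Fix a small $\delta>0$. Choose $M$ so that $m_t=\mu_t\wedge M$ satisfies $\sum_tm_t\ge(1-\delta)n$. Choose a smooth compactly supported $\ell_0$ with $E|(\ell-\ell_0)(\eta_1)|\le\delta$. With $q_t=m_t\ell_0(\eta_t)$,
\begin{equation}\label{approx}
\sum_tE|\mu_t\ell(\eta_t)-q_t|\le(1+2g(0))\delta n .
\end{equation}

\emph{Step 1: a lower bound on $q^\top\psi$.} Let $F$ be the distribution function of $\eta_1$. As $s\downarrow0$, the distribution functions of $\eta_1+s\ell_0(\eta_1)$ and $\eta_1+\sqrt{2s}\,\xi_1$ are $F-s\ell_0g+o(s)$ and $F-s\ell g+o(s)$, with errors measured in $L^1(\R)$. For small $s$, these two variables can thus be coupled at mean distance at most $2\delta s$. Use this with $s=\epsilon m_t$, for a small fixed $\epsilon$. By (E1) and Lemma \ref{L3},
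\[
E\cE(\eta+\epsilon q)-E\cE(\eta)\ge\{2\gamma(1-\delta)-2A\delta\}\epsilon n-o(n).
\]
By McDiarmid's inequality, $\cE(\eta+\epsilon q)-\cE(\eta)\ge\frac32\gamma\epsilon n$ outside an event $\mathcal B$ of probability at most $e^{-\nu_1n}$. Off $\mathcal B$, (E1) and (E2) give
\[
\epsilon\,q^\top\psi(\eta-v)\ge\tfrac32\gamma\epsilon n-2A\|v\|_1-A\epsilon^2\|q\|^2/2 .
\]
The $q_t$ are bounded. Choosing first $\epsilon$ and then $\epsilon_0$ small, we obtain
\begin{equation}\label{curv}
q^\top\psi(\eta-v)\ge\gamma n\quad\text{off $\mathcal B$, for all }\|v\|_1\le2\epsilon_0n .
\end{equation}

\emph{Step 2: part (a).} For $\theta\le1$ put $\Phi_v=\exp[-\theta\{\cE(\eta-v)-\cE(\eta)\}]$ and $U(v)=E\Phi_v$. Then $\partial_tU=\theta E[\Phi_v\psi_t(\eta-v)]$. Changing the integration variable to $\eta-v$ and differentiating again gives
\[
\partial_t^2U(v)=\theta^2E[\Phi_v\psi_t(\eta-v)\psi_t(\eta)]-\theta E[\Phi_v\psi_t(\eta-v)\ell(\eta_t)] .
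\]
By (E1), changing $\eta_t$ or $v_t$ changes $\Phi_v$ by a factor of at most $e^{4A}$. This has two consequences. First, $E[\Phi_v\phi(\eta_t)]\le e^{4A}U(v)E\phi(\eta_t)$ for every $\phi\ge0$. Second, by Lemma \ref{L4} applied to the integral over $\eta_t$, the function $\partial_t^2U$ is Lipschitz in $v_t$ with constant $CU(v)$.

Let $\|v\|_1\le2\epsilon_0n$, so that $\Phi_v\le e^{2A\epsilon_0n}$. The first consequence, \eqref{approx} and \eqref{curv} give
\[
\sum_ta_t^2\partial_t^2U(v)\le\theta\|a\|^2\{\theta A^2+Ae^{4A}(1+2g(0))\delta-\gamma\}U(v)+Cne^{(2A\epsilon_0-\nu_1)n}.
\]
Take $\theta$ and $\delta$ so small that the expression in braces is at most $-\gamma/2$. For $s\in[0,1]$ let $J(s)=EU(sa_1\xi_1,\dots,sa_n\xi_n)$. Then $J(0)=1$, and $J(1)=Ee^{-\theta L_W(c)}$ by (E3). Averaging over each $\xi_t$ and using the second consequence, we get, for small $\epsilon_0$,
\begin{align*}
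J'(s)=\sum_ta_tE[\xi_t\partial_tU]
&\le s\sum_ta_t^2E\partial_t^2U+C\sum_t|a_t|^3J(s)\\
&\le\big(C\epsilon_0-s\theta\gamma/2\big)\|a\|^2J(s)+e^{-\nu_1n/2}.
\end{align*}
Recall that $\|c\|^2/2\le\|a\|^2\le2\epsilon_0^2n$. For small $\epsilon_0$, Gronwall's inequality gives $J(1)\le2e^{-\theta\gamma\|a\|^2/8}$, which is (a).

\emph{Step 3: distant $c$.} Take $\epsilon_0\le1/(2D)$, and let $\|c\|\ge\epsilon_0\sqrt n/2$. Then $\sum_t(a_t^2\wedge1)\ge\epsilon_0^2n/16$. This follows from $x^2\wedge1\ge x^2-|x|^3$ when $\|c\|=\epsilon_0\sqrt n/2$, and in general by monotonicity along rays.

Form $a^*$ by truncating each $a_t$ to $[-M,M]$ and rounding it to a multiple of $1/M$, where $M$ is now a large integer. The vector $a^*$ is determined by the position of $c$ relative to $O(n)$ hyperplanes in $\R^d$, so it takes $O(n^d)$ values. Truncation does not increase the absolute residual in rows with $|\eta_t-z_t^\top b|\le M$. Whp the other rows form a small fraction, uniformly in $\|b\|\le R$. Hence whp $\cE(\eta-a)\ge\cE(\eta-a^*)-\delta_Mn$ for all $c$, where $\delta_M\to0$ as $M\to\infty$.

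Lemma \ref{L3}, McDiarmid's inequality and a union bound now show that $\inf\{L_W(c):\|c\|\ge\epsilon_0\sqrt n/2\}\ge\nu n$ whp. This infimum itself has bounded differences. So it exceeds $1$ outside an event of probability $e^{-\nu n}$.

\emph{Step 4: part (b).} Note that $\inf L_W\le L_W(0)=0$. Suppose that $L_W(c)\le\inf L_W+1$, and let $c+v$ be a nearest point of $\mathbb Z^d$. By (E2),
\[
L_W(c+v)\le2L_W(c)-L_W(c-v)+2A\|v\|^2\le2+Ad .
\]
Apply (a) and Markov's inequality to the lattice points with norm between $x-\sqrt d$ and $\epsilon_0\sqrt n$, and sum. Together with Step 3, this gives (b).
\end{proof}

\subsection{Asymptotic Spherical Symmetry}

Let $G$ be an independent $n\times d$ matrix with IID $\mathcal N(0,1/n)$ entries. For a suitable $D$, it is $D$-regular outside an event of probability $O(n^{-2})$. We first exclude near ties between distant values of $c$.

\begin{lemma}\label{L6}
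Let $D_n(\epsilon)$ be the diameter of $\{c:L_G(c)\le\inf L_G+\epsilon^2\}$. Then, for every $\delta>0$,
\[
\lim_{\epsilon\downarrow0}\limsup_nP(D_n(\epsilon)>\delta)=0 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ refer to $G$, and put $\mathcal G=\{\Lambda\le\sqrt n\}$. By Lemma \ref{L5}, $P(\mathcal G^c)=O(n^{-2})$ and $E[\Lambda^2;\mathcal G]\le C$. Put $\mathcal M(\eta,G)=\inf_c\cE(\eta-Gc)$. Let $[\upsilon,\Xi]$ be an independent $n\times(1+d)$ matrix with IID $\mathcal N(0,1/n)$ entries.

The matrix $G-\epsilon\Xi$ has the law of a multiple of $G$, and $\mathcal M$ is unchanged when $G$ is rescaled. The distribution functions of $\eta_t$ and $\eta_t+\epsilon\upsilon_t$ are at $L^1$-distance at most $\epsilon^2\|g'\|_1/(2n)$. So coupling and (E1) give
\begin{equation}\label{low}
E\mathcal M(\eta+\epsilon\upsilon,G-\epsilon\Xi)\ge E\mathcal M(\eta,G)-C\epsilon^2 .
\end{equation}

On $\mathcal G$, choose points $c_1,c_2$ of the sublevel set at distance $D_n(\epsilon)$, and let $\psi^i=\psi(\eta-Gc_i)$. By (E2),
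\[
\mathcal M(\eta+\epsilon\upsilon,G-\epsilon\Xi)\le\mathcal M(\eta,G)+\epsilon^2+\epsilon\min_{i}\psi^{i\top}(\upsilon+\Xi c_i)+\frac{A\epsilon^2}2\sum_i\|\upsilon+\Xi c_i\|^2 .
\]
Given $(\eta,Z,G)$, the minimum of the two centered Gaussian variables has mean $-Y/\sqrt{2\pi}$, where $Y\ge0$ is defined by
\[
nY^2=\|\psi^1-\psi^2\|^2+\|\psi^1c_1^\top-\psi^2c_2^\top\|_F^2 .
\]
Take expectations, use $|\mathcal M|\le An$ off $\mathcal G$, and compare with \eqref{low}. This yields $E[Y;\mathcal G]\le C\epsilon+o(1)$.

The triangle inequality gives $\|\psi^1\|\,\|c_1-c_2\|\le(1+\Lambda)\sqrt n\,Y$. Finally, $\|\psi^1\|\ge\nu\sqrt n$ whp, by Lemma \ref{L1}(b) and $\|Gc_1\|_\infty=o_p(1)$. The lemma follows.
\end{proof}

\begin{lemma}\label{L7}
Let $W$ be admissible. Every subsequence has a further subsequence along which $L_W$ and $L_G$ converge in law, locally uniformly, to the same process $L$. This process has an almost surely unique minimizer, whose law is spherically symmetric. Any random minimizer of $L_W$ converges to it in law.
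\end{lemma}

\begin{proof}
Fix $c_1,\dots,c_m$ and a smooth compactly supported $\Phi$. We show that
\begin{equation}\label{lind}
E\Phi\big((L_W(c_j))_j\big)-E\Phi\big((L_G(c_j))_j\big)\to0 .
\end{equation}
By (E3), we may take the rows of $W$ to be $\xi_tw_{\pi(t)}$, with $\pi$ a uniform random permutation. Replace the rows of $G$ by these rows in the order $t=1,\dots,n$.

At step $t$, condition on $Z$, the other errors, $\pi(1),\dots,\pi(t-1)$ and the other current rows, and integrate over $\eta_t$. By Lemma \ref{L4}, the result is a function of the $t$-th row with uniformly bounded and Lipschitz second derivatives. Expand it at zero. The linear terms have mean zero for both choices of the row, and the remainders have mean $O(n^{-3/2})$. The expected quadratic terms differ by at most
\[
\frac Cn\,E\Big\|\frac1{n-t+1}\sum_{s\ge t}nw_{\pi(s)}w_{\pi(s)}^\top-I\Big\| .
\]
The average here is over a sample drawn without replacement from a population with bounded moments of order $3/2$ and mean $W^\top W\to I$. By truncation and Chebyshev's inequality, the expectation is bounded and tends to zero as $n-t\to\infty$. Summing over $t$ proves \eqref{lind}.

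For regular $W$, the function $L_W(c)-A\|c\|^2$ is concave and vanishes at zero. With Lemma \ref{L5}(a), applied at $c$ and $-c$, this makes $L_W(c)$ tight for each $c$. Concavity then gives tightness for locally uniform convergence. The same holds for $L_G$. By \eqref{lind} they have a common subsequential limit $L$, and the law of $L$ is rotation invariant because that of $G$ is.

The minimizers are tight by Lemma \ref{L5}(b). In a Skorohod representation, $L$ therefore attains its minimum and $\inf L_G\to\min L$. Any two minimizers of $L$ eventually lie in the sublevel set of Lemma \ref{L6}, for each $\epsilon$. So they coincide almost surely. The argmin continuous mapping theorem completes the proof.
\end{proof}

\subsection{Completion of the Proof}

By Lemmas \ref{L1} and \ref{L5}(b), whp a minimizer of $H$ exists, $(\wh b,\wh\sigma)\in\Theta$, and $\wh c$ minimizes $L_W$. In particular, $\wh c=O_p(1)$.

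\medskip\noindent\textbf{The case $\kappa>0$.}
Clearly $s_n\le C$ whp. For the lower bound, let $\sigma^0$ minimize $H(0,0,\cdot)$ on $[\sigma_0,\sigma_1]$, and put $\psi^0_t=\rho'_{\sigma^0}(\eta_t)$. This vector is independent of $Z$, so $\|Z^\top\psi^0\|^2\ge\nu n^2$ whp. Taking $b=Z^\top\psi^0/(9An)$ and using Taylor's theorem, we find that whp
\[
\min H\le H(0,0,\sigma^0)-\frac{\|Z^\top\psi^0\|^2}{18An}\le H(0,0,\wh\sigma)-\nu n .
\]
As $\rho_{\wh\sigma}$ is $A$-Lipschitz, this forces $\|W\wh c+Z\wh b\|\ge\nu\sqrt n$. Hence $s_n\ge\nu$ whp.

Relabel the columns $Z_j$ of $Z$ by an independent uniform permutation, and fix $k$. Move the first $k$ of them into $W$, forming
\[
W^{(k)}=[W,\ n^{-1/2}Z_1,\dots,n^{-1/2}Z_k].
\]
Whp $(\wh c,\sqrt n\,\wh b_1,\dots,\sqrt n\,\wh b_k)$ minimizes $L_{W^{(k)}}$, where $\cE$ is now built from the remaining $p-k$ columns. By the law of large numbers, every subsequence has a further one along which $W^{(k)}$ is almost surely admissible. Lemmas \ref{L5} and \ref{L7}, applied conditionally on $W^{(k)}$, show that this vector is tight and that all its limit laws are spherically symmetric. By (F3), along subsequences,
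\[
(s_n,\ \wh c,\ \sqrt n\,\wh b_1,\sqrt n\,\wh b_2,\dots)\xrightarrow{\ \mathcal D\ }(s,\ \varsigma\zeta_1,\varsigma\zeta_2,\dots).
\]

It remains to show that $s=\varsigma$. By the Marcinkiewicz--Zygmund inequality and the eighth moment condition, each matrix $[W,n^{-1/2}Z_j]$ is $D'$-regular, for a fixed $D'$, outside an event of probability $O(n^{-4/3})$. Let $\mathcal A$ be the event that all $p$ of them are regular and that a minimizer exists with $(\wh b,\wh\sigma)\in\Theta$. Then $P(\mathcal A)\to1$. Lemma \ref{L5}(b) and $|\wh b_j|\le R$ give $E[n^2\wh b_j^4;\mathcal A]\le C$ for all $j$. The first $k$ coordinates are a simple random sample of the $p$ coordinates, so
\[
E\Big[\Big(\frac1k\sum_{j\le k}n\wh b_j^2-s_n^2\Big)^2;\mathcal A\Big]\le\frac Ck .
\]
Letting $n\to\infty$ and then $k\to\infty$ gives $s=\varsigma$ almost surely. Thus every limit law of $(\wh c/s_n,s_n)$ is that of $(\zeta,s)$ with independent components, as required.

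\medskip\noindent\textbf{The case $\kappa=0$.}
We may assume that $\sigma_*\in[\sigma_0,\sigma_1]$. A net of size $e^{o(n)}$ and Hoeffding's inequality give a uniform law of large numbers for $n^{-1}H(0,b,\sigma)$ on $\Theta$. Integrating \eqref{peak} against $\rho_\sigma'(u)\,du$, and using the Paley--Zygmund inequality, gives
\[
E\rho_\sigma(\eta_1-z_1^\top b)\ge E\rho_\sigma(\eta_1)+\nu\|b\|^2\quad\text{on }\Theta .
\]
So, whenever $\|v\|=O_p(1)$, the minimizers in $\cE(\eta-v)$ satisfy $\|b\|\to0$ and $\sigma\to\sigma_*$ in probability. In particular, $\|\wh b\|=o_p(1)$. Their residuals $r_t$ also satisfy
\begin{equation}\label{cons}
\frac1n\sum_t\big|\rho_\sigma^{(j)}(r_t)-\rho_{\sigma_*}^{(j)}(\eta_t)\big|=o_p(1),\qquad j=1,2 .
\end{equation}

Put $\psi^*_t=\rho'_{\sigma_*}(\eta_t)$ and $\gamma_*=E\rho''_{\sigma_*}(\eta_1)=E[\ell(\eta_1)\psi_1^*]>0$. Insert the minimizer for $\cE(\eta)$, which is independent of $G$, into $\cE(\eta-Gc)$. Taylor's theorem and \eqref{cons} give
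\[
L_G(c)\le-\psi^{*\top}Gc+\gamma_*\|c\|^2/2+o_{L^1}(1).
\]
On the other hand, the heat equation, one integration by parts in each $\eta_t$, and \eqref{cons} give
\[
EL_G(c)=\frac12\int_0^{\|c\|^2}\frac1n\sum_tE\big[\ell(\eta_t)\,\psi_t(\eta+\sqrt{x/n}\,\zeta)\big]\,dx\longrightarrow\gamma_*\|c\|^2/2 .
\]
The two sides of the inequality thus have the same limiting mean, so their difference tends to zero in $L^1$. Since $G^\top\psi^*$ is asymptotically $\mathcal N(0,E(\psi_1^*)^2I)$, the process $L$ of Lemma \ref{L7} is a quadratic whose minimizer has law $\mathcal N(0,s_n^2I)$, with the constant $s_n$ of \eqref{sn}. This completes the proof.\hfill$\square$

\section{Proofs of the Results in Sections \ref{S33} and \ref{S4}}\label{AppC}

Adjoin to $W$ the $k$ artificial columns, divided by $\sqrt n$. Appendix \ref{AppB} applies conditionally on the enlarged matrix. Hence Theorem \ref{T1} holds with $(\wh c,\sqrt n\,\wh\vartheta)$ in place of $\wh c$.

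\subsection{Proof of Proposition \ref{P2}}

The claim about $\wh s$ follows from the preceding paragraph.

For $\wh\lambda$, let $\Pi=Z(Z^\top Z)^{-1}Z^\top$ and $m=\bar w-W^\top Z(Z^\top Z)^{-1}\bar z$. Block inversion gives
\[
\bar x^\top(X_0^\top X_0)^{-1}\bar x=\bar z^\top(Z^\top Z)^{-1}\bar z+m^\top(I-W^\top\Pi W)^{-1}m .
\]
Given $Z$, the variable $T_2\bar z^\top(Z^\top Z)^{-1}\bar z$ has mean $\tr(Z^\top Z)^{-1}$ and variance $O_p(1/n)$. By (F1) it tends to $\kappa/(1-\kappa)$. Similarly, $\|m-\bar w\|^2=O_p(1/(nT_2))$.

Next let $u$ be a unit vector in the range of $W$, so that $\|u\|_\infty\to0$. The law of $\Pi$ is invariant under signed permutations. Its diagonal entries are exchangeable, lie in $[0,1]$ and sum to $p$, so they are nonpositively correlated. Thus $\sum_tu_t^2\Pi_{tt}$ has mean $p/n$ and variance at most $\sum_tu_t^4\to0$. The off-diagonal part of $u^\top\Pi u$ has mean zero and variance at most $2E\Pi_{12}^2\le2/(n-1)$. Therefore $W^\top\Pi W\to\kappa I$ in probability, and
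\[
(1-\kappa)\,\bar x^\top(X_0^\top X_0)^{-1}\bar x=\lambda_n+\kappa/T_2+o_p(\lambda_n+T_2^{-1}).
\]

For $\wh\Sigma$, write $\mathcal Q(u)=u^\top\mathcal Ku$. The matrix $\mathcal K$ is positive semidefinite, with $\|\mathcal K\|\le l/T_2$ and $\tr\mathcal K\to1$. We have $\wh\Delta_{1t}=\Delta_1+e_t-z_t^\top\wh b-w_t^\top\wh c$. By (A7), the last term is negligible in the seminorm $\sqrt{\mathcal Q}$. Given $\wh b$ and $e$, the variables $z_t^\top\wh b$, $t>n$, are IID with mean zero, variance $\|\wh b\|^2$ and bounded fourth moment. Their quadratic form has conditional mean $\|\wh b\|^2\tr\mathcal K$ and variance $O_p(l/T_2)$. Their cross term with $e$ has mean zero and variance $O_p(\mathcal Q(e)\,l/T_2)$. Hence $\wh\Sigma=\Sigma_2+\|\wh b\|^2+o_p(1)$.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

Put $\theta_n=s_n^2\lambda_n/V_n\in[0,1]$. By Proposition \ref{P2}, the squared denominator of $\mathcal T$ equals
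\[
V_n\{\theta_n\wh s^{\,2}/s_n^2+1-\theta_n+o_p(1)\}.
\]
Repeat the proof of Theorem \ref{T2} with an additional bounded Lipschitz factor depending on $(\sqrt n\,\wh\vartheta/s_n,\theta_n)$. It shows that, under $H_0$, every limit law of $\mathcal T$ is that of $\zeta/\sqrt{\theta Y+1-\theta}$. Here $\zeta$, $Y\sim\chi_k^2/k$ and $\theta\in[0,1]$ are independent.

The function $\phi(x)=P(\zeta^2>q_k^2x)$ is convex on $[0,\infty)$, and $EY=1$. By Jensen's inequality and convexity,
\[
\phi(1)\le E\phi(\theta Y+1-\theta)\le E\theta\,E\phi(Y)+(1-E\theta)\phi(1)\le E\phi(Y)=\tau .
\]
This proves the bounds on the size. The claim about power follows because $\wh\Delta_1-\Delta_1$ and the denominator of $\mathcal T$ are both $O_p((\lambda_n+T_2^{-1})^{1/2})$.\hfill$\square$

\end{document}
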